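# A SHORT CONVERGENCE PROOF FOR AN AFFINE-SCALING TRUST-REGION METHOD FOR SEMISMOOTH EQUATIONS WITH BOX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global and local convergence theorems of Kanzow and Klug for their interior-point trust-region method are given short proofs, with unchanged hypotheses and conclusions. The merit function is assumed to be continuously differentiable. For bounded generalized Jacobians and a bounded scaling compatible with the box, a single estimate shows that late iterates lie close to iterates with a small scaled gradient. This yields convergence of the scaled gradient to zero along a subsequence and, if it is uniformly continuous, along the whole sequence. Fast local convergence to a solution with nonsingular generalized Jacobians is obtained without an inverse function theorem.

**Key Words.** Trust-region method, affine scaling, box constraints, semismooth equations, global convergence, superlinear convergence.

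## 1 Introduction

Our subject is the problem

$$F(x)=0,\qquad x\in\Omega:=\{x\in\mathbb R^n \mid l\le x\le u\},\tag{1}$$

with bounds $-\infty\le l_i<u_i\le+\infty$ and a semismooth mapping $F:\mathcal O\to\mathbb R^n$ on an open set $\mathcal O\supseteq\Omega$. Kanzow and Klug [11] solve (1) by combining projected Newton steps with affine-scaling trust-region steps for $f=\frac12\|F\|^2$. Their main results are two global convergence theorems [11, Theorems 3.3 and 3.4] and a local one [11, Theorem 4.1]. We prove all three under the original assumptions, which are recalled below as (A)–(D). No result of [11] is used.

The global analysis in [11] belongs to the line of work begun by Powell [14] and Thomas [18], see also [4, 13]. It first bounds the Cauchy decrease by distinguishing four cases. Supposing that the scaled gradient stays away from zero, it then shows that the sum of all trust-region radii is finite, by estimating each block of unsuccessful iterations, and that the ratio of actual to predicted reduction tends to one. A second proof by contradiction, with its own estimates, turns the lower limit into a limit.

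Shorter analyses are known in other settings. The textbook argument [7, Section 6.4] and its recent versions [1, Section 4], [17] rest on a uniform quadratic bound for the model error, and the concise analysis in [8] also changes the radius update. These do not cover the theorems of [11], where $\nabla f$ is merely continuous and the iterates may be unbounded. Bellavia and Pieraccini [3] avoid a Lipschitz condition, but treat smooth equations and a different algorithm.

Our simplification comes from reversing the usual order. We begin with a bound on the distance travelled while the scaled gradient is at least $\delta$. Such a bound normally appears last, in the passage from the lower limit to the limit. Placed first, it makes a Lipschitz condition unnecessary and proves both global theorems together. The sum over unsuccessful iterations, the limit of the ratios, the two-sided estimate of the model error and the second contradiction all drop out. In addition, one trial stepsize replaces the four cases of the Cauchy estimate. In the local proof, two inequalities replace the six neighbourhoods and the nonsmooth inverse function theorem used in [11].

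The individual devices are known, and our contribution is their arrangement. Following the iterates up to the first small gradient is Thomas's idea [18]. Deducing convergence of the iterates from summability is familiar from [13, 14], and sums of radii over iterations with a large gradient also occur in [2]. Looking at an iteration where the radius reaches a new minimum adapts the lower bound for the radius in [7, Section 6.4]. Testing a fixed stepsize is customary for gradient methods. The local argument adapts those of Qi and Sun [16] and Qi [15] to the projected and truncated step.

Section 2 recalls the algorithm. Sections 3 and 4 contain the global and the local proof, and Section 5 concludes.

As to notation, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_\infty$ the maximum norm, and $P_\Omega$ the Euclidean projection onto $\Omega$. The generalized Jacobian $\partial F(x)$ is the convex hull of all limits of Jacobians $F'(y^j)$ at points of differentiability $y^j\to x$. Since $F$ is locally Lipschitz, $\partial F$ has nonempty values, is locally bounded and has a closed graph [5, Proposition 2.6.2].

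## 2 Description of the Method

The method of [11] is globalized through the problem

$$\text{minimize } f(x):=\tfrac12\|F(x)\|^2\quad\text{s.t.}\quad x\in\Omega,\tag{2}$$

under the following standing assumption.

**(A)** The function $f$ has a continuous gradient on $\mathcal O$.

Wherever $F$ is differentiable, $\nabla f=(F')^TF$. Taking limits and convex combinations gives $\nabla f(x)=H^TF(x)$ for every $x\in\mathcal O$ and every $H\in\partial F(x)$.

The scaling matrix $D(x)=\operatorname{diag}(d_1(x),\dots,d_n(x))$ is required to satisfy, for $x\in\Omega$,

$$d_i(x)\begin{cases}=0,&\text{if } x_i=l_i,\ [\nabla f(x)]_i>0\ \text{ or }\ x_i=u_i,\ [\nabla f(x)]_i<0,\\ \ge0,&\text{if } x_i\in\{l_i,u_i\},\ [\nabla f(x)]_i=0,\\ >0,&\text{otherwise.}\end{cases}\tag{3}$$

Thus $D$ is positive definite on $\operatorname{int}\Omega$, and the stationary points of (2) are the zeros in $\Omega$ of

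$$\chi(x):=\|D(x)^{1/2}\nabla f(x)\|,$$

cf. [6, 10]. At an iterate $x^k\in\operatorname{int}\Omega$, put $g^k:=\nabla f(x^k)$, $D_k:=D(x^k)$ and $\chi_k:=\chi(x^k)$. A matrix $H_k\in\partial F(x^k)$ defines the model

$$m_k(p):=\tfrac12\|F(x^k)+H_kp\|^2=f(x^k)+(g^k)^Tp+\tfrac12\|H_kp\|^2.\tag{4}$$

Given a radius $\Delta_k>0$ and $\theta\in(0,1)$, the Cauchy step $p^k_{CP}$ minimizes $m_k$ over the vectors

$$p=-\tau D_kg^k,\quad\tau\ge0,\qquad \|D_k^{-1/2}p\|\le\Delta_k,\qquad \theta(l-x^k)\le p\le\theta(u-x^k).\tag{5}$$

A trust-region step is any $p^k$ with

$$m_k(p^k)\le m_k(p^k_{CP}),\qquad x^k+p^k\in\operatorname{int}\Omega,\qquad\|D_k^{-1/2}p^k\|\le\Delta_k.\tag{6}$$

Its actual and predicted reductions are $\operatorname{ared}_k:=f(x^k)-f(x^k+p^k)$ and $\operatorname{pred}_k:=f(x^k)-m_k(p^k)$.

For $x\in\operatorname{int}\Omega$, a nonsingular $H\in\partial F(x)$ and $\sigma\in(0,1)$, the projected and truncated Newton point is

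$$N(x,H):=x+s(y-x),\quad\text{where}\quad y:=P_\Omega\big(x-H^{-1}F(x)\big),\quad s:=\max\{\sigma,1-\|y-x\|\}.\tag{7}$$

It lies in $\operatorname{int}\Omega$, since $0<s<1$ unless $y=x$.

**Algorithm 2.1** (Kanzow and Klug [11], with tolerance zero)

**(S.0)** Fix $x^0\in\operatorname{int}\Omega$, $\Delta_0>0$ and parameters $\eta,\sigma,\theta\in(0,1)$, $0<\rho_1<\rho_2<1$, $0<\omega_1<1<\omega_2$. Start with $k=0$.

**(S.1)** Terminate if $\chi_k=0$.

**(S.2)** Select $H_k\in\partial F(x^k)$. If $H_k$ is nonsingular and
$$\|F(N(x^k,H_k))\|\le\eta\|F(x^k)\|,\tag{8}$$
put $x^{k+1}:=N(x^k,H_k)$ and $\Delta_{k+1}:=\omega_2\Delta_k$, and continue with (S.5). This is a *Newton iteration*.

**(S.3)** Select $p^k$ as in (6), and let $r_k:=\operatorname{ared}_k/\operatorname{pred}_k$. If $r_k\ge\rho_1$, the iteration is *successful* and $x^{k+1}:=x^k+p^k$. If not, it is *unsuccessful* and $x^{k+1}:=x^k$.

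**(S.4)** Let $\Delta_{k+1}$ be $\omega_1\Delta_k$, $\Delta_k$ or $\omega_2\Delta_k$ according as $r_k<\rho_1$, $\rho_1\le r_k<\rho_2$ or $r_k\ge\rho_2$.

**(S.5)** Increase $k$ by one and return to (S.1).

As in [11], we consider runs that do not terminate, so $\chi_k>0$ for all $k$. Small $\tau>0$ are feasible in (5) and strictly decrease $m_k$. Hence $\operatorname{pred}_k>0$, and $\{f(x^k)\}$ is nonincreasing.

## 3 Global Convergence

The global theorems of [11] use three further assumptions, the last of them only for the full limit.

**(B)** $\sup_k\|H_k\|<\infty$.

**(C)** Besides satisfying (3), $D$ is bounded on $\Omega$, and there is an $\alpha>0$ such that, for all $x\in\operatorname{int}\Omega$ and all $i$,
$$\alpha d_i(x)\le x_i-l_i\ \text{ if } [\nabla f(x)]_i>0,\qquad \alpha d_i(x)\le u_i-x_i\ \text{ if } [\nabla f(x)]_i<0.$$
(An infinite bound imposes no condition.)

**(D)** The mapping $x\mapsto D(x)^{1/2}\nabla f(x)$ is uniformly continuous.

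Under (A)–(C), the gradients $g^k=H_k^TF(x^k)$ are bounded because $\|F(x^k)\|\le\|F(x^0)\|$. We can therefore fix one constant $M>0$ with

$$\max\Big\{\|D_k^{1/2}\|,\ \chi_k,\ \frac{\|g^k\|_\infty}{\theta\alpha},\ \|H_kD_k^{1/2}\|^2\Big\}\le M\qquad\text{for all }k.$$

To bound the predicted reduction, we do not need to locate the Cauchy step. One feasible competitor is enough.

**Lemma 3.1** *Under Assumptions (A)–(C), every step computed in (S.3) satisfies*

$$\|p^k\|\le M\Delta_k\qquad\text{and}\qquad\operatorname{pred}_k\ge\frac{\chi_k^2}{2M}\min\{\Delta_k,1\}.\tag{9}$$

**Proof.** The first inequality follows from (6). For the second, let $\tau:=\min\{\Delta_k,1\}/M$ and $p:=-\tau D_kg^k$. Then

$$\|D_k^{-1/2}p\|=\tau\chi_k\le\Delta_k,\qquad |p_i|=\tau|g_i^k|\,d_i(x^k)\le\theta\alpha\, d_i(x^k).$$

Since $p_i$ has the sign of $-g^k_i$, Assumption (C) shows that $p$ satisfies (5). By (6), (4) and $\tau M\le1$,

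$$\operatorname{pred}_k\ge f(x^k)-m_k(p)\ge\tau\chi_k^2-\tfrac12\tau^2M\chi_k^2\ge\tfrac12\tau\chi_k^2.\qquad\square$$

Parts (a) and (b) of the next result contain [11, Theorem 3.3], and part (c) is [11, Theorem 3.4].

**Theorem 3.2** *Under Assumptions (A)–(C), every infinite run of Algorithm 2.1 has the following properties.*

*(a) If there are infinitely many Newton iterations, then $\|F(x^k)\|\to0$.*

*(b) $\liminf_{k\to\infty}\chi_k=0$. More precisely, for each $\delta>0$, the index $\ell(k):=\min\{j\ge k\mid\chi_j<\delta\}$ exists for all $k$, and $\|x^{\ell(k)}-x^k\|\to0$.*

*(c) If (D) holds as well, then $\chi_k\to0$.*

**Proof.** If there are infinitely many Newton iterations, then (8) and monotonicity give $\|F(x^k)\|\to0$. Hence $\chi_k\le\sqrt M\,\|F(x^k)\|\to0$, and all assertions follow. So suppose that no iteration $k\ge k_0$ is a Newton iteration.

Fix $\delta>0$, and let $S$ be the set of successful iterations with $\chi_k\ge\delta$. By (9),

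$$\frac{\rho_1\delta^2}{2M}\sum_{k\in S}\min\{\Delta_k,1\}\le\sum_{k\in S}\big(f(x^k)-f(x^{k+1})\big)\le f(x^0).$$

Only finitely many of these minima can equal $1$, so $\sum_{k\in S}\Delta_k<\infty$. The tails $t_k:=M\sum_{j\in S,\,j\ge k}\Delta_j$ thus tend to zero. As unsuccessful iterations do not move the iterate, we have, for $k_0\le k\le\ell$,

$$\|x^\ell-x^k\|\le t_k\qquad\text{whenever }\chi_j\ge\delta\text{ for all }k\le j<\ell.\tag{10}$$

Assume that some $\ell(k)$ does not exist, so that $\chi_k\ge\delta$ for all large $k$. By (10), the iterates converge to some $\bar x\in\Omega$. Moreover, $\inf_k\Delta_k=0$: a positive lower bound would make $S$ finite, so all late iterations would be unsuccessful, which forces $\Delta_k\to0$. Hence the set

$$K:=\big\{k\mid\Delta_{k+1}<\min\{\Delta_0,\dots,\Delta_k\}\big\}$$

is infinite. Each $k\in K$ reduces the radius and is therefore unsuccessful, and $\Delta_k=\Delta_{k+1}/\omega_1\to0$ along $K$. For large $k\in K$, we obtain from (9), $r_k<\rho_1$ and (4) that

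$$\begin{aligned}\frac{(1-\rho_1)\delta^2}{2M}\,\Delta_k&\le\operatorname{pred}_k-\operatorname{ared}_k=f(x^k+p^k)-m_k(p^k)\\&\le f(x^k+p^k)-f(x^k)-(g^k)^Tp^k\\&\le M\Delta_k\max_{0\le t\le1}\|\nabla f(x^k+tp^k)-\nabla f(x^k)\|.\end{aligned}$$

The maximum tends to zero along $K$, since $x^k\to\bar x$, $p^k\to0$ and $\nabla f$ is continuous at $\bar x$. Division by $\Delta_k$ gives a contradiction.

Thus $\ell(k)$ always exists, and (10) yields $\|x^{\ell(k)}-x^k\|\le t_k\to0$ for $k\ge k_0$. This proves (b). Under (D), the function $\chi$ is uniformly continuous, so

$$\limsup_{k\to\infty}\chi_k\le\delta+\limsup_{k\to\infty}\big|\chi(x^k)-\chi(x^{\ell(k)})\big|=\delta.$$

Since $\delta>0$ was arbitrary, (c) follows. $\square$

**Remark 3.3** Under (A)–(C), the proof gives a little more than is stated in [11].

(a) Even without (D), an accumulation point $x^*$ is stationary for (2) if $\chi$ is lower semicontinuous at $x^*$. Indeed, if $x^k\to x^*$ along a subsequence, then $x^{\ell(k)}\to x^*$ along the same subsequence. Hence $\chi(x^*)\le\delta$ for every $\delta>0$. See [12] for a result of this kind under different hypotheses.

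(b) The constants $\rho_2$ and $\omega_2$ were never used. Theorem 3.2 therefore remains true if any radius $\Delta_{k+1}\ge\Delta_k$ is allowed after a successful or Newton iteration. For unconstrained problems with a Lipschitz gradient, this freedom is known [17].

## 4 Local Convergence

Assumptions (B)–(D) are not needed in this section. Semismoothness enters through the following standard property [9, Theorem 7.4.3]: if $F$ is semismooth at $x^*$, then

$$\sup_{H\in\partial F(x)}\|F(x)-F(x^*)-H(x-x^*)\|=o(\|x-x^*\|)\qquad\text{as }x\to x^*,\tag{11}$$

and the left-hand side is $O(\|x-x^*\|^2)$ if $F$ is strongly semismooth at $x^*$. The next result is [11, Theorem 4.1].

**Theorem 4.1** *Under Assumption (A), let an infinite run of Algorithm 2.1 have an accumulation point $x^*$ with $F(x^*)=0$ at which every matrix in $\partial F(x^*)$ is nonsingular. Then the whole sequence converges to $x^*$ Q-superlinearly. The convergence is Q-quadratic if $F$ is strongly semismooth.*

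**Proof.** There is a $c>0$ such that, for $x$ near $x^*$, every $H\in\partial F(x)$ is nonsingular with $\|H^{-1}\|\le c$. Otherwise there would be $y^j\to x^*$, $V_j\in\partial F(y^j)$ and unit vectors $v^j$ with $V_jv^j\to0$, and an accumulation point of $\{V_j\}$ would be a singular element of $\partial F(x^*)$.

Take $x\in\operatorname{int}\Omega\setminus\{x^*\}$ near $x^*$ and $H\in\partial F(x)$. Let $y$ and $s$ be as in (7), and put

$$x^+:=N(x,H),\qquad e:=\|x-x^*\|,\qquad R:=\|x-H^{-1}F(x)-x^*\|.$$

All order symbols below refer to $e\to0$ and are uniform in $H$. Since $R\le c\|F(x)-H(x-x^*)\|$, property (11) gives $R=o(e)$, and $R=O(e^2)$ in the strongly semismooth case.

The projection is nonexpansive and $x^*\in\Omega$, so $\|y-x^*\|\le R$. Also, $\|x^+-y\|=(1-s)\|y-x\|\le\|y-x\|^2$. The triangle inequality now gives

$$\|x^+-x^*\|\le R+(e+R)^2\qquad\text{and}\qquad e\le R+c\|F(x)\|.\tag{12}$$

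The first inequality shows that $\|x^+-x^*\|=o(e)$, and the second that $e\le2c\|F(x)\|$ for small $e$. As $F$ is locally Lipschitz and $F(x^*)=0$,

$$\|F(x^+)\|=O(\|x^+-x^*\|)=o(e)=o(\|F(x)\|).$$

Hence there is a ball around $x^*$ in which $\|F(x^+)\|\le\eta\|F(x)\|$ and $\|x^+-x^*\|\le e/2$ for all such $x$ and $H$.

Some iterate lies in this ball, and no iterate equals $x^*$ because $\chi_k>0$. From that iterate on, by induction, every iteration passes the test (8) and at least halves the distance to $x^*$. Thus $x^k\to x^*$, and both rates follow from the first inequality in (12). $\square$

## 5 Final Remarks

The three convergence theorems of [11] reduce to the estimates (9), (10) and (12). Apart from the upper bound on the step, the global argument uses each kind of trust-region iteration once. Successful iterations limit the distance travelled while the scaled gradient is large. Unsuccessful iterations with a small radius and a large scaled gradient cannot occur near a limit point. Assumption (D) serves only to transfer the smallness of $\chi$ from $x^{\ell(k)}$ to the nearby point $x^k$.
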